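# Recursive Group Screening by Information Gain Ratio: Consistency and the Exact Worst-Case Stopping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information gain ratio is meant to keep finely divided covariates from being rewarded for fitting noise. We determine how far it does so. We study the tree that repeatedly chooses a covariate group and a slicing of it by the largest gain ratio, and stops only when that ratio falls below $c/\log n$. Depth, leaf size and the number of slices are unrestricted. For a fixed number $R$ of classes and groups of size $n^{o(1)}$, there is a critical constant $c^*$. Above it, the estimated class probabilities satisfy an oracle inequality relative to group-additive logistic models. Below it, the tree with ordinary binary cuts can be inconsistent on pure noise. With $p=n^{\beta+o(1)}$ covariates, $\beta<1$, and no distributional assumption, $c^*$ solves $(R-1)e^{-c}+e^{-(1-\beta)c}=1$. When $p\ge n$, $\log p=n^{\alpha+o(1)}$ with $\alpha<1$, and the class probabilities are at least $\eta_*>0$, it equals $\log(1/\eta_*)/(1-\alpha)$. For binary cuts and two-class additive logistic models of bounded variation, the worst-case squared error above the threshold has order $(\log n)^{-1/2}$, and pruning cannot improve it. A sure screening property follows under a joint, rather than marginal, signal condition.

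## 1. Introduction

In many classification problems the number $p$ of covariates far exceeds the sample size $n$, and the analysis begins by discarding most of them. Fan and Lv [1] gave this step a theory through the sure screening property. Model-free indices for a categorical response were developed by Mai and Zou [2] and Cui et al. [3]. Ni and Fang [4] used the information gain, and He and Deng [5] extended it to groups. Wang et al. [6] divided the gain by the entropy of the group, in order to remove its preference for groups with many cells. Their conditions involve $O(n^{\kappa})$ nearly equiprobable cells with $\kappa<1/4$, slicing at prescribed quantiles, and a marginal signal in every active group. Under such conditions the gain itself is estimated accurately. They therefore leave open whether the denominator prevents overfitting when the data may choose the cells.

The same question is open for the gain ratio in its original use, as Quinlan's splitting criterion for decision trees [7, 8]. Its attraction to unbalanced splits is well known and has prompted several modifications [8–10]. It is related to the end-cut preference described by Breiman et al. [11]. The theory of greedy trees has, however, dealt with other criteria. Kearns and Mansour [12] proved boosting bounds for unnormalized gains, and Mansour and McAllester [13] normalized by the logarithm of the number of branches. Lugosi and Nobel [14] proved consistency for data-driven partitions of limited complexity. Scornet et al. [15] and Xu et al. [16] studied least-squares splitting. The closest work is by Klusowski and Tian [17], who proved consistency for additive logistic models in ultrahigh dimension. Their version of C4.5 uses binary cuts, a depth limit and the information gain without its denominator. We know of no corresponding theorem for the gain ratio.

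In this article, we repeat gain ratio screening inside each cell of the selected group, using any family of candidate slicings, until the ratio falls below a level $\rho$. For a fixed number of classes and groups of size $n^{o(1)}$, we obtain the following.

1. An oracle inequality holds when $\rho\log n$ exceeds an explicit constant $c^*$ by a fixed amount (Theorem 1). It needs no distributional assumption when $p=n^{\beta+o(1)}$ with $\beta<1$. For larger $p$, up to $\log p=n^{\alpha+o(1)}$ with $\alpha<1$, it needs class probabilities bounded away from zero.
2. For binary cuts, $c^*$ cannot be lowered anywhere in this range of dimensions (Theorem 2).
3. For binary cuts and two-class additive models of bounded variation, the resulting rate $(\log n)^{-1/2}$ cannot be improved by any pruning. The information gain attains $(\log n)^{-1}$ on the same example (Theorem 3).
4. In the high-dimensional case, a joint signal condition gives sure screening. It also gives ranking consistency when the inactive groups are independent noise (Theorem 4).

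The upper bound rests on a deterministic fact: the greedy tree obeys an oracle inequality for log loss penalized by the entropy of its partition. Such penalties appear in tree-structured quantization [18] and in the deterministic information bottleneck [19]. The first step of our argument is a multiclass version of the impurity gain lemma in [17]. We also use the Kraft inequality argument of Barron and Cover [20]. The example in Theorem 3 exploits the inefficiency of trees on additive functions, studied by Tan et al. [21].

Section 2 defines the procedure and states the results. Section 3 gives numerical values of the threshold, and Section 4 concludes. The Appendix contains the proofs.

## 2. Theory and Method

### 2.1. Slicings and Information Gain Ratio

Let $Y\in\{1,\dots,R\}$ with $R\ge2$. Let $X=(X_1,\dots,X_G)\in\mathbb R^p$ consist of $G$ groups of at most $d$ coordinates each. Categorical covariates are coded by numbers. Write $\eta_r(x)=P(Y=r\mid X=x)$ and $\eta=(\eta_1,\dots,\eta_R)$. We observe $n$ independent copies $(x_i,y_i)$ with empirical measure $P_n$. The law $P$ may depend on $n$. Logarithms are natural, $H$ is Shannon entropy, and $\mathrm{KL}$ is Kullback–Leibler divergence.

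A *slicing* $S$ takes one group and divides each of its coordinate axes into finitely many intervals. Its *cells* are the resulting $|S|$ boxes in $\mathbb R^p$. A *single cut* is a slicing with the two cells $\{x^{(j)}\le t\}$ and $\{x^{(j)}>t\}$, where $x^{(j)}$ is one coordinate.

For a box $v$ containing $n_v\ge1$ observations, let $w_v=n_v/n$, and let $\hat q_v$ be its vector of class proportions. A slicing divides $v$ into children $u$ with shares $t_u=n_u/n_v$. The split entropy, information gain and gain ratio are

$$
H_v(S)=-\sum_u t_u\log t_u,\qquad I_v(S)=\sum_u t_u\,\mathrm{KL}(\hat q_u\|\hat q_v),\qquad \mathrm{GR}_v(S)=\frac{I_v(S)}{H_v(S)}. \tag{1}
$$

Sums run over nonempty children, and $0/0=0$. Equivalently, $I_v(S)=H(\hat q_v)-\sum_u t_uH(\hat q_u)$.

### 2.2. Recursive Group Screening Procedure

Fix any family $\mathcal S$ of slicings and a level $\rho>0$. Start from $v=\mathbb R^p$ and compute

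$$\mathrm{GR}_v=\max_{S\in\mathcal S}\mathrm{GR}_v(S).$$

If $\mathrm{GR}_v\ge\rho$, split $v$ by a maximizer and repeat in every nonempty child. Otherwise $v$ is a leaf. Ties go to the lowest-numbered group. Within that group they are broken by a measurable rule using only its values and the responses in $v$.

Call the resulting tree $T$. Set $\hat\eta=\hat q_v$ on each nonempty leaf $v$, and use any probability vector on empty leaves. A *pruning* of $T$ turns some nodes into leaves. We measure accuracy by

$$
\mathcal L(T)=\int\|\hat\eta(x)-\eta(x)\|_2^2\,dP(x). \tag{2}
$$

The excess misclassification probability of the plug-in classifier is at most $\sqrt{2\mathcal L(T)}$.

The screening index $\hat s_g$ is the largest $w_v$ among nodes split on group $g$, and is zero if there is none. We retain the set $\hat D$ of the $[n/\log n]$ groups with the largest indices, or all groups if there are fewer.

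We compare the tree with *scores* $F=f_0+f_1+\dots+f_m$. Here $f_0\in\mathbb R^R$, and each $f_k:\mathbb R^p\to\mathbb R^R$ with $k\ge1$ is constant on the cells of some $S_k\in\mathcal S$. Put $\pi_{F,r}=e^{F_r}/\sum_s e^{F_s}$ and $\ell_F(x,y)=-\log\pi_{F,y}(x)$, and define

$$
V(F)=\sum_{k\ge1}\|f_k\|_\infty\sqrt{\log|S_k|},\qquad K(F)=\mathbb E\,\mathrm{KL}\big(\eta(X)\|\pi_F(X)\big),
$$

$$
\mathcal E(\rho)=\inf_F\big\{K(F)+V(F)\sqrt\rho\big\}. \tag{3}
$$

For example, suppose that $\mathcal S$ contains the single cuts and that $\eta$ is an additive logistic model whose components have total variations summing to $V_0$. Approximation by step functions gives $\mathcal E(\rho)\le V_0\sqrt\rho$.

Write $H_n(T)=-\sum_v w_v\log w_v$ and $H_n(Y\mid T)=\sum_v w_vH(\hat q_v)$, with sums over nonempty leaves.

**Proposition 1.** *For every sample and every score $F$,*

$$
H_n(Y\mid T)+\rho H_n(T)\le P_n\ell_F+2V(F)\sqrt{2\rho}. \tag{4}
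$$

### 2.3. Consistency and Screening Properties

We use the following conditions.

(C1) $R$ is fixed and $d=n^{o(1)}$.

(C2) Either (a) $p=n^{\beta+o(1)}$ for some $0\le\beta<1$, or (b) $p\ge n^{1-o(1)}$ and $\log p=n^{\alpha+o(1)}$ for some $0\le\alpha<1$.

(C3) $\min_r\eta_r(X)\ge\eta_*$ almost surely, for a constant $\eta_*\in[0,1/R]$. In case (b), $\eta_*>0$.

Condition (C1) does not limit the number of cells. Condition (C2) runs from fixed to ultrahigh dimension. In case (a), taking $\eta_*=0$ makes (C3) vacuous. The law of $X$ is arbitrary.

For $0\le\beta<1$, let $c_\beta$ be the unique positive root of

$$
(R-1)e^{-c}+e^{-(1-\beta)c}=1. \tag{5}
$$

It increases continuously from $c_0=\log R$ to infinity as $\beta\uparrow1$. Define

$$
c^*=\begin{cases}\min\{c_\beta,\ \log(1/\eta_*)\}&\text{in case (a)},\\[1mm] \dfrac{\log(1/\eta_*)}{1-\alpha}&\text{in case (b)}.\end{cases} \tag{6}
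$$

**Theorem 1.** *Assume (C1) to (C3), and let $c>c^*$. There are constants $C,\gamma>0$, depending only on $R$, $c$, $\eta_*$ and the exponent in (C2), such that for all large $n$,*

$$
\mathbb E\,\mathcal L(T)\le C\big\{\mathcal E(\rho)+n^{-\gamma}\big\}. \tag{7}
$$

*The bound is uniform over the laws satisfying (C3), the families $\mathcal S$, and the levels $\rho\ge c/\log n$.*

**Corollary 1.** *Let $p$ and $P$ be fixed, and let $\mathcal S$ contain every slicing that cuts each coordinate of a group at most once. Suppose that $\eta$ depends on only one group, or that $\eta=\pi_F$ for a sum $F$ of integrable functions of single groups. If $\rho\to0$ and $\liminf\rho\log n>\log R$, then $\mathbb E\mathcal L(T)\to0$. In particular, for $G=1$ the procedure is consistent for every distribution.*

The next theorem shows that $c^*$ is exact.

**Theorem 2.** *Assume (C1) and (C2), fix $\eta_*$ as in (C3), and let $\mathcal S$ be the family of single cuts. Suppose that $0<\rho\le c/\log n$ with $c<c^*$. Then there are $\kappa>0$ and laws satisfying (C3), with $Y$ independent of $X$ and $\mathcal E(\rho)=0$, such that*

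$$
\Pr\{\mathcal L(T)\ge\kappa\}\to1. \tag{8}
$$

For additive models of bounded variation, taking $\rho=c/\log n$ in Theorem 1 gives the rate $(\log n)^{-1/2}$. No other stopping rule does better in the worst case.

**Theorem 3.** *Let $R=2$, let $\mathcal S$ be the family of single cuts, and fix $V_0>0$. There are $\kappa>0$ and laws with $p=O(\sqrt{\log n})$, $\eta=\pi_F$, $V(F)\le V_0$ and $\min_r\eta_r\ge(1+e^{2V_0})^{-1}$ that have the following property. With probability tending to one, for all $\rho>0$ and all prunings $T'$ of $T$,*

$$
\mathcal L(T')\ge\kappa(\log n)^{-1/2}. \tag{9}
$$

*Under the same laws, the tree grown by information gain to depth $\lfloor\frac12\log_2n\rfloor$ has expected loss $O(1/\log n)$.*

Adding constant covariates extends this example to any larger $p$.

For screening, measure the joint importance of group $g$ by

$$\omega_g=\mathbb E\big\|\eta(X)-\mathbb E[\eta(X)\mid X_{-g}]\big\|_2^2,$$

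where $X_{-g}$ omits that group. Suppose that $D=\{g:\omega_g>0\}$ is nonempty, and put $\omega=\min_{g\in D}\omega_g$.

**Theorem 4.** *Under the assumptions of Theorem 1 in case (b), there are $C,\gamma>0$ such that for all large $n$ and $\rho\ge c/\log n$,*

$$
\Pr(D\subseteq\hat D)\ge1-C\big\{\mathcal E(\rho)+n^{-\gamma}\big\}/\omega. \tag{10}
$$

*If each group outside $D$ is independent of $(Y,X_D)$, the same bound holds for the event $\min_{g\in D}\hat s_g>\max_{g\notin D}\hat s_g$.*

For additive models of bounded variation, with single cuts available and $\rho=c/\log n$, sure screening thus holds when $\omega\sqrt{\log n}\to\infty$. This asks for a larger signal than the polynomial one in [6]. However, an active group may now be marginally independent of the response.

## 3. Numerical Values of the Threshold

Table 1 evaluates (6). Its entries come from the formula and are not simulation results.

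Table 1: The constant $c^*$ for $\eta_*=0.1$. The first four columns also apply when $\eta_*=0$.

| | $p$ fixed | $p=n^{1/2}$ | $p=n^{2/3}$ | $p=n^{3/4}$ | $p=n^2$ | $\log p=n^{1/2}$ |
|---|---|---|---|---|---|---|
| $R=2$ | 0.693 | 0.962 | 1.147 | 1.289 | 2.303 | 4.605 |
| $R=3$ | 1.099 | 1.386 | 1.584 | 1.737 | 2.303 | 4.605 |

The constants correspond to three ways of fitting noise. In fixed dimension the tree removes observations one at a time, whatever their class. With $n^\beta$ correlated covariates, it can remove the rare classes from a block one point at a time and then remove the rest of the block at once. These two moves give the two terms of (5). In ultrahigh dimension it finds runs of about $n^\alpha$ observations from the rarest class.

The effect persists in large samples. Take two balanced classes and $n=10^6$. A balanced cut producing class proportions $0.4$ and $0.6$ has gain ratio about $0.029$. By Lemma A.2, cutting off one observation has gain ratio above $0.046$ and is therefore preferred.

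## 4. Conclusions

Under (C1) to (C3), a threshold on the gain ratio controls overfitting without any limit on depth, leaf size or number of slices. The smallest level that works in the worst case is asymptotically $c^*/\log n$. This protection has a cost: on the additive models of Theorem 3, the error is of larger order than that of the information gain.

The boundary $c=c^*$ is not treated here. Our lower bounds concern class-probability estimation with single cuts chosen by the gain ratio alone. They do not cover the additional split restrictions in the C4.5 software [8, 9].

## Appendix

Throughout, $C$ denotes constants with the dependence allowed in the theorem being proved. Put $\ell^*(x,y)=-\log\eta_y(x)$. For a score $F$, put $h=\ell_F-\ell^*$ and $a=V(F)\sqrt{2\rho}$. For a nonempty node $v$, let

$$Z_v=H(\hat q_v)-P_n[\ell_F1_v]/w_v .$$

The *trace* of a set is the subset of the observations that it contains. On any $n$ points, boxes have at most $(n+1)^{2p}$ traces, and cells of slicings have at most $G(n+1)^{2d}$.

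**Lemma A.1.** *Every nonempty leaf of $T$ has $Z_v\le a$. Every pruning $T'$ satisfies*

$$
\rho H_n(T')+\sum_{v\text{ leaf of }T'}w_v\min(Z_v,a)\le2a. \tag{A.1}
$$

*Proof.* Let $J$ be the empirical law of $(x,y)$ in $v$, and let $J_0$ be the product of its marginals. Gibbs' inequality gives $J_0\ell_F\ge H(\hat q_v)$. The functions $\log\sum_re^{F_r(x)}$ and $f_{0,y}$ have the same means under $J$ and $J_0$. By Pinsker's inequality,

$$
Z_v\le\sum_{k\ge1}(J-J_0)f_{k,y}(x)\le\sum_{k\ge1}\|f_k\|_\infty\sqrt{2I_v(S_k)}\le V(F)\sqrt{2\,\mathrm{GR}_v}. \tag{A.2}
$$

The last step uses $I_v(S_k)\le\mathrm{GR}_v\log|S_k|$. This proves the first claim.

If $a>0$, let $\phi(z)=z$ for $z\le a$ and $\phi(z)=2a-a^2/z$ for $z>a$. This function is concave and differentiable, and $\min(z,a)\le\phi(z)\le2a$. If $a=0$, all $Z_v$ are nonpositive and we use $\phi(z)=z$.

At a split node, $\mathrm{GR}_v\ge\rho$ and (A.2) give $\phi'(Z_v)\ge\rho/\mathrm{GR}_v$. Let $I_v$ and $H_v$ refer to the chosen slicing. Since $\sum_ut_uZ_u=Z_v-I_v$, concavity gives

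$$
\sum_ut_u\phi(Z_u)\le\phi(Z_v-I_v)\le\phi(Z_v)-I_v\phi'(Z_v)\le\phi(Z_v)-\rho H_v .
$$

Multiply by $w_v$ and sum over the split nodes of $T'$. The chain rule $\sum w_vH_v=H_n(T')$ yields (A.1). ∎

*Proof of Proposition 1.* Apply (A.1) to $T$, where $\min(Z_v,a)=Z_v$ at every nonempty leaf. ∎

**Lemma A.2.** *(i) If a single cut divides $v$ into two nonempty children, one of which is $u$, its gain ratio is at least $\mathrm{KL}(\hat q_u\|\hat q_v)/\log(en_v/n_u)$.*

*(ii) Suppose that all entries of $\hat q_v$ are at least $q_0>0$. Let one child of a slicing have share $1-\tau\in(0,1)$, and let the others satisfy $\mathrm{KL}(\hat q_u\|\hat q_v)\le b$. Then the gain ratio is at most $(b+2\tau/q_0)/\log(1/\tau)$. One may always take $b=\log(1/q_0)$.*

*Proof.* For (i), use $I_v\ge t_u\mathrm{KL}(\hat q_u\|\hat q_v)$ and $H_v\le t_u\log(e/t_u)$. For (ii), the proportions in the distinguished child are within $\sqrt2\,\tau$ of $\hat q_v$ in Euclidean norm. Bounding its divergence by the chi-square divergence gives $I_v\le\tau b+2\tau^2/q_0$. Also $H_v\ge\tau\log(1/\tau)$. ∎

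**Lemma A.3.** *Fix $F$ and $\zeta\in(0,1)$. Let $\mathcal A$ be a nonrandom class of sets with at most $\exp(n^{1-\zeta})$ traces on any $n$ points. Let $\Delta$ be the supremum of $|(P_n-P)[\psi1_A]|$ over $A\in\mathcal A$ and*

$$\psi\in\{1_{\{Y=1\}},\dots,1_{\{Y=R\}},\ \ell^*,\ \min(h,1)\}.$$

*Put $\xi=\Delta+\sqrt\Delta$. Then $\mathbb E\Delta\le Cn^{-\zeta/2}$, $\mathbb E\xi\le Cn^{-\zeta/4}$, and*

$$
\mathbb E\sup_{A\in\mathcal A}P_n[h1_A]\le2K(F)+\mathbb E\Delta. \tag{A.3}
$$

*Moreover, let $\mathcal K$ be any family of disjoint boxes, each containing observations, all of whose subfamilies have their unions in $\mathcal A$. With $W=\bigcup\mathcal K$,*

$$
\frac12\sum_{v\in\mathcal K}\int_v\|\hat q_v-\eta\|_2^2\,dP\le\sum_{v\in\mathcal K}w_vH(\hat q_v)-P_n[\ell^*1_W]+C\xi. \tag{A.4}
$$

*Proof.* For a class with at most $N$ traces, symmetrization and the sub-Gaussian maximal inequality [22] give

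$$\mathbb E\sup_A|(P_n-P)[\psi1_A]|\le2\sqrt{2P[\psi^2]\log(2N)/n}.$$

We have $P[(\ell^*)^2]\le R$ and $-\ell^*\le\min(h,1)\le1$. The bounds on $\mathbb E\Delta$ and $\mathbb E\xi$ follow.

Since $\mathbb E[h\mid X]\ge0$, we have $P[h1_A]\le K(F)$. Hence $P_n[h1_A]\le K(F)+\Delta+P_n(h-1)_+$. Now $(h-1)_+\le h-1+e^{-h}$ and $Pe^{-h}\le1$, which proves (A.3).

For (A.4), fix a class and divide $\mathcal K$ according to the sign of its deviation. Summing over classes gives

$$\sum_{v\in\mathcal K}\sum_r|(P_n-P)(X\in v,Y=r)|\le2R\Delta .$$

Let $q_v$ be the population class probabilities in $v$, with $q_v=\hat q_v$ if $P(v)=0$. It follows that

$$\sum_v|w_v-P(v)|\le2R\Delta,\qquad \sum_vP(v)\|\hat q_v-q_v\|_1\le4R\Delta.$$

Entropy is bounded and Hölder continuous of order $1/2$ on the simplex. By Jensen's inequality, $\sum_vw_vH(\hat q_v)-P_n[\ell^*1_W]$ is therefore within $C\xi$ of

$$
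\sum_vP(v)H(q_v)-P[\ell^*1_W]=\sum_v\int_v\mathrm{KL}(\eta\|q_v)\,dP\ge\sum_v\int_v\|\eta-q_v\|_2^2\,dP .
$$

Finally, $\frac12\|\hat q_v-\eta\|_2^2\le\|q_v-\eta\|_2^2+\|\hat q_v-q_v\|_1$. ∎

*Proof of Theorem 1.* Fix a score $F$. It suffices to prove (7) with $K(F)+a$ in place of $\mathcal E(\rho)$. Set $\alpha=0$ in case (a) of (C2). At least one of the following two cases applies.

**Case I: (C2)(a) holds and $c>c_\beta$.** Choose $\varepsilon>0$ and $\theta\in(0,1)$ with

$$\theta c(1-\beta-2\varepsilon)\ge(1-\beta)c_\beta .$$

Then also $\theta c(1-2\varepsilon)\ge c_\beta$. Call a leaf *large* if $n_v\ge n^{\beta+2\varepsilon}$, *tiny* if $n_v<n^{2\varepsilon}$, and *medium* otherwise. Let $W$ be the union of the large leaves and $U=W^c$.

Let $\mathcal A$ consist of all unions of at most $n^{1-\beta-2\varepsilon}$ boxes, and their complements. It has at most $\exp(n^{1-2\varepsilon+o(1)})$ traces, so Lemma A.3 applies with $\zeta=\varepsilon$.

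The medium leaves may be complicated, but they can be enlarged to simple disjoint sets. Call a node a *fork* if at least two of its children contain medium leaves. For a medium leaf $v$, let $\tilde v$ be the intersection of the cells through which the path to $v$ leaves its forks. Then $v\subseteq\tilde v$. The sets $\tilde v$ are disjoint, because two different paths separate at a fork.

Put $z_i=\hat q_v$ if $x_i\in\tilde v$, and let $z_i$ be uniform if $x_i$ lies in no such set. The forks and medium leaves form a rooted tree with at most $2n^{1-2\varepsilon}$ vertices. The array $(z_i)$ is determined by the shape of this tree, one cell trace for each nonroot vertex, and the class counts at its leaves. There are at most $\exp(n^{o(1)})$ choices per vertex. Given the covariates, the pair formed by $(z_i)$ and the trace of $U$ therefore lies in a fixed family $\mathcal Q$ with $\log|\mathcal Q|\le n^{1-\varepsilon}$.

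For each member of $\mathcal Q$, define

$$
Q_i(r)=\max\big\{e^{-c_\beta},\ e^{-(1-\beta)c_\beta}z_{i,r}\big\}.
$$

The sum $\sum_rQ_i(r)$ is convex in $z_i$, and by (5) it equals one at every vertex of the simplex. Hence it is at most one. Let

$$
\Lambda=\max_{\mathcal Q}\ \sum_{i:\,x_i\in U}\log\frac{Q_i(y_i)}{\eta_{y_i}(x_i)} .
$$

Given the covariates, the exponential of each sum has expectation at most one. Jensen's inequality gives $\mathbb E\Lambda\le n^{1-\varepsilon}$.

For an observation in a tiny or medium leaf $v$, the choice of $\theta$ gives

$$
-\log\hat q_{v,y_i}+\rho\log(1/w_v)\ge-\log Q_i(y_i)+\kappa_0,\qquad\kappa_0=(1-\theta)c(1-\beta-2\varepsilon).
$$

Indeed, $\theta\rho\log(1/w_v)$ is at least $c_\beta$ in a tiny leaf. In a medium leaf it is at least $(1-\beta)c_\beta$, and $z_i=\hat q_v$ there. Summing over these observations,

$$
\sum_{v\subseteq U}w_v\{H(\hat q_v)+\rho\log(1/w_v)\}-P_n[\ell^*1_U]\ge\kappa_0P_n(U)-\Lambda/n .
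$$

Combine this with (A.4) for the large leaves and with Proposition 1. We obtain

$$
\frac12\int_W\|\hat\eta-\eta\|_2^2\,dP+\kappa_0P_n(U)\le P_nh+2a+C\xi+\Lambda/n .
$$

The loss on $U$ is at most $2P(U)\le2P_n(U)+2R\Delta$. Since $\mathbb EP_nh=K(F)$, taking expectations proves (7).

**Case II: $\eta_*>0$ and $c(1-\alpha)>\log(1/\eta_*)$.** Choose $q_0\in(0,\eta_*)$ and $\varepsilon>0$ with

$$
c(1-\alpha-5\varepsilon)>\log(1/q_0). \tag{A.5}
$$

Call a node *heavy* if $w_v\ge n^{-\varepsilon}$, *large* if $n_v\ge n^{\alpha+4\varepsilon}$, and *regular* if all entries of $\hat q_v$ are at least $q_0$. Heavy nodes are large. Let $T'$ be the pruning of $T$ that stops at every node that is not both heavy and regular.

At a split node of $T'$, let $1-\tau$ be the largest share of a child. Lemma A.2(ii) and (A.5) force $\tau\ge n^{-(1-\alpha-5\varepsilon)}$ for large $n$. Since $H_v\ge-\log(1-\tau)\ge\tau$,

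$$
n_vH_v\ge n^{\alpha+4\varepsilon}. \tag{A.6}
$$

As $\sum w_vH_v=H_n(T')\le\log n$, the tree $T'$ has at most $n^{1-\alpha-4\varepsilon}\log n$ split nodes. Together with its large leaves, they number at most $M=n^{1-\alpha-4\varepsilon}(1+\log n)$.

Define $\mathcal A$ as follows. Take any rooted tree with at most $M$ vertices and put a cell on each nonroot vertex. Associate with each vertex the intersection of the cells on its path. Include all unions of these intersections, and their complements. The logarithm of the number of traces is at most $Mn^{\alpha+o(1)}$, so Lemma A.3 applies with $\zeta=3\varepsilon$. Every union of large leaves of $T'$ belongs to $\mathcal A$.

Let $\mathcal K$ be the set of large leaves of $T'$ with $Z_v\le a$, and let $W=\bigcup\mathcal K$. Let $U$ be the complement of the union of all large leaves of $T'$. In (A.1), large leaves outside $\mathcal K$ contribute nonnegatively, and the leaves in $U$ contribute at least $-P_n[\ell_F1_U]$. Thus

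$$
\rho H_n(T')+\sum_{v\in\mathcal K}w_vH(\hat q_v)-P_n[\ell^*1_W]-P_n[\ell^*1_U]\le2a+P_n[h1_{W\cup U}]. \tag{A.7}
$$

We have $\mathbb E[\ell^*\mid X]\le\log R$ and $H_n(T')\ge P_n(U)(1-\alpha-4\varepsilon)\log n$. Therefore

$$
P_n[\ell^*1_U]\le P_n(U)\log R+C\Delta\le\theta\rho H_n(T')+C\Delta,\qquad\theta=\frac{\log R}{c(1-\alpha-4\varepsilon)} .
$$

Here $\theta<1$ by (A.5). Inserting this, (A.3) and (A.4) into (A.7) gives

$$
\mathbb E\Big[(1-\theta)\rho H_n(T')+\frac12\sum_{v\in\mathcal K}\int_v\|\hat q_v-\eta\|_2^2\,dP\Big]\le2a+2K(F)+C\,\mathbb E\xi. \tag{A.8}
$$

Consider the large leaves of $T'$ that are also leaves of $T$. They belong to $\mathcal K$ by Lemma A.1. Let $N\in\mathcal A$ be the complement of their union. A leaf of $T'$ inside $N$ is either not heavy, or heavy and irregular. Leaves of the first kind have total empirical mass at most

$$H_n(T')/(\varepsilon\log n)\le\rho H_n(T')/(c\varepsilon).$$

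For the second kind, let $A_r\in\mathcal A$ be the union of the heavy leaves with $\hat q_{v,r}<q_0$. By (C3),

$$
q_0P_n(A_r)\ge P_n(X\in A_r,Y=r)\ge\eta_*P_n(A_r)-C\Delta, \tag{A.9}
$$

so $P_n(A_r)\le C\Delta$. Also $P(N)\le P_n(N)+R\Delta$. By (A.8), the quantity

$$
\mathcal L'=2P(N)+\int_{N^c}\|\hat\eta-\eta\|_2^2\,dP
$$

has expectation at most $C\{K(F)+a+n^{-\gamma}\}$. It bounds both $\mathcal L(T)$ and $\mathcal L(T')$, which proves (7). ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\beta=\eta_*=0$. It remains to show that $\inf_FK(F)=0$, for then $\mathcal E(\rho)\to0$.

Linear combinations of orthant indicators are dense in $L^1$ for the law of each group. The log loss is 2-Lipschitz in the vector $F(x)$ for the maximum norm. This settles the additive case. If $\eta$ depends on one group, first take the bounded function $F_r=\log\{(1-t)\eta_r+t/R\}$, for which $K(F)\le-\log(1-t)$. Approximate it in $L^1$ and let $t\downarrow0$. ∎

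*Proof of Theorem 2.* With single cuts, every leaf contains an observation. In each construction, $Y$ is independent of $X$ and has positive class probabilities, so $\mathcal E(\rho)=0$. Unused covariates are constant.

**Case 1: $c<\log R$.** Let $Y$ be uniform and let one covariate be continuous. In a leaf with at least two observations, apply Lemma A.2(i) to the cut removing the smallest one. This gives

$$-\log\max_r\hat q_{v,r}<\rho\log(en)\le c+o(1).$$

Leaves with one observation are pure. Since $e^{-c}>1/R$, the estimate is bounded away from $\eta$ on every leaf.

**Case 2: (C2)(b) holds with $\alpha>0$.** Let the covariates be independent and uniform. Let $\eta_1=\eta_*$, with the other classes equally likely. Choose $q_1\in(\eta_*,1)$ with $\log(1/q_1)>(1-\alpha)c$, and put

$$k=\left\lfloor\frac{\log p}{2\log(2e/\eta_*)}\right\rfloor=n^{\alpha+o(1)}.$$

Condition on the responses. Consider any set of $m$ observations, of which $m_1\ge\eta_*m/2$ are in class 1, and let $j=\min(k,m_1)$. For a given covariate, the first $j$ observations of this set are all in class 1 with probability

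$$
\binom{m_1}{j}\Big/\binom mj\ge\Big(\frac{m_1}{em}\Big)^j\ge p^{-1/2}.
$$

With probability at least $1-2^ne^{-\sqrt p}$, every such set has a covariate with this property. On that event, Lemma A.2(i) shows that every node with $\hat q_{v,1}\in[\eta_*/2,q_1]$ has

$$
\mathrm{GR}_v\ge\frac{\log(1/q_1)}{\log\big(e\max\{n/k,\,2/\eta_*\}\big)}=\frac{\log(1/q_1)}{(1-\alpha+o(1))\log n}>\rho .
$$

Hence $\hat q_{v,1}$ lies outside this interval on every leaf.

**Case 3: all remaining situations.** Here $\log R\le c<c^*$. We may increase $c$ slightly so that $c>\log R$. By the properties of the root of (5), there is $\beta'\in(0,1)$ such that $p\ge m:=\lceil n^{\beta'}\rceil$ for large $n$ and

$$c<c':=\min\{c_{\beta'},\log(1/\eta_*)\}.$$

Put $\eta_r=e^{-c'}$ for $r\ge2$ and $\eta_1=1-(R-1)e^{-c'}$. Then (C3) holds, and (5) gives

$$
(1-\beta')c<\log(1/\eta_1)<\log R<c<\log(1/\eta_r),\qquad r\ge2. \tag{A.10}
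$$

Fix a small $\lambda\in(0,1)$, to be chosen below, and let $B=\lceil n/(\lambda m)\rceil$. Let $X$ be uniform on $Bm$ atoms $(b,j)$, where $b\le B$ is the *block* and $j\le m$. For $i\le m$, coordinate $i$ of atom $(b,j)$ is $2b-1_{\{i=j\}}$. The lower side of a single cut consists of all blocks before some block $b$ and at most one atom of block $b$. Every such set occurs, and we call $b$ the *level* of the cut.

Call an observation *isolated* if it is alone in its atom. With probability tending to one, every block has $(1+o(1))\lambda m\eta_r$ observations of class $r$, of which $(1+o(1))\lambda e^{-\lambda}m\eta_r$ are isolated. This follows from a Chernoff bound for each block total, the bounded differences inequality given that total, and a union bound. We work on this event.

Choose $\varepsilon>0$ with $1-\varepsilon>\beta'$ and $c(1-\varepsilon)>\log R$. Let $T^\circ$ be the pruning of $T$ that stops when $\mathrm{GR}_v<c/\log n$. We claim that no leaf of $T^\circ$ has $n_v\ge n^{1-\varepsilon}$.

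Take a node $v$ of $T^\circ$ of that size. It consists of consecutive full blocks and parts of at most two others. Hence $\hat q_v=\eta+o(1)$, uniformly over such nodes, and the same holds for its ancestors. Let $b$ be the largest level at which the path to $v$ takes the upper side of a cut, with $b=1$ if there is none. Then $v$ contains no atom of an earlier block.

Atoms of block $b$ can have been removed only by cuts of level $b$. The first such cut removes at most one of them, and each later one separates exactly one atom from its node. By Lemma A.2(ii), separating one observation of class 1 has gain ratio at most

$$\frac{\log(1/\eta_1)+o(1)}{(1-\varepsilon)\log n}<\frac c{\log n}.$$

So $v$ retains all but at most one of the isolated class 1 observations in block $b$.

If $v$ contains an isolated observation of another class in block $b$, a cut of level $b$ separates just that observation. By Lemma A.2(i) and (A.10), its gain ratio exceeds $c/\log n$.

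Otherwise, let $u$ be the part of $v$ in block $b$. It has at least $(1-o(1))\lambda e^{-\lambda}\eta_1m$ observations of class 1 and at most $(\lambda^2+o(1))m$ others. For small $\lambda$, its divergence from $\hat q_v$ is therefore as close to $\log(1/\eta_1)$ as we wish. A single cut separates $u$, and $\log(en_v/n_u)\le(1-\beta'+o(1))\log n$. By (A.10), we can fix $\lambda$ so that this cut also has gain ratio above $c/\log n$. This proves the claim.

It follows that $H_n(T^\circ)\ge\varepsilon\log n$. Every split of $T^\circ$ has ratio at least $c/\log n$, so its total information gain is at least $c\varepsilon$. The same holds for its refinement $T$. With $\hat q$ the class proportions in the whole sample,

$$\sum_{v\text{ leaf of }T}w_v\mathrm{KL}(\hat q_v\|\hat q)\ge c\varepsilon.$$

The chi-square bound and $\hat q=\eta+o(1)$ give $n^{-1}\sum_i\|\hat\eta(x_i)-\eta\|_2^2\ge\kappa_1$ for a constant $\kappa_1>0$.

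It remains to pass to the population loss. Let $N_z$ be the number of observations at atom $z$. Collision indicators are pairwise independent under a uniform law, so Chebyshev's inequality gives $\sum_zN_z^2\le3n$ with probability tending to one. By Cauchy–Schwarz,

$$
\kappa_1^2n^2\le\sum_zN_z^2\cdot\sum_z\|\hat\eta(z)-\eta\|_2^4\le6nBm\,\mathcal L(T).
$$

Since $Bm\le2n/\lambda$ for large $n$, we get $\mathcal L(T)\ge\lambda\kappa_1^2/12$. ∎

*Proof of Theorem 3.* Put

$$\delta=\frac1{7\sqrt{\log n}},\qquad\vartheta=\operatorname{artanh}\delta,\qquad s=\lfloor V_0/\vartheta\rfloor.$$

Let $Y$ be uniform on $\{-1,1\}$. Given $Y$, let $X^{(1)},\dots,X^{(s)}$ be independent signs, each equal to $Y$ with probability $(1+\delta)/2$. Let $X^{(0)}$ be uniform on $[0,1]$ and independent of these variables. Then $\eta=\pi_F$ with $F_y(x)=y\vartheta\sum_{j\ge1}x^{(j)}$, and the stated bounds on $V(F)$ and $\eta$ hold.

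Condition on the responses and on the values of $X^{(0)}$. Consider the at most $n^2$ interval traces of $X^{(0)}$ that contain at least $\log^3n$ observations of each class. By Hoeffding's inequality, with probability at least $1-4sn^2e^{-\delta^2\log^3n/2}\to1$, all their class-conditional frequencies of $\{X^{(j)}=1\}$ are within $\delta/2$ of the true values.

Take a node that is such an interval, with minority proportion $q$. For a cut on $X^{(j)}$ with $j\ge1$, the class-conditional frequencies differ by at most $2\delta$, and the share $t$ lies in $[1/4,3/4]$. The chi-square bound gives $I_v\le4q\delta^2/\{t(1-t)\}$, while $H_v\ge0.56$. The gain ratio is thus at most $40q\delta^2$. Removing one endpoint along $X^{(0)}$ has gain ratio at least $q/\log(en)$ by Lemma A.2(i), which is larger for large $n$. Such a node can therefore be split only on $X^{(0)}$.

In any pruning $T'$, follow each path until it reaches a leaf or a node with fewer than $\log^3n$ minority observations. The nodes reached are intervals of $X^{(0)}$, and each contains at most $\log^3n$ impure leaves.

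Let $\mu$ be uniform on $[0,1]\times\{-1,1\}^s$. Every leaf is the product of an interval and a subcube. The impure leaves that fix more than $s/2$ signs have total $\mu$-measure at most $2^{-s/2}\log^3n=o(1)$. On a pure leaf, the squared error is bounded below by a positive constant. On a leaf with at least $s/2$ free signs, the conditional variance of $\eta_1$ under $\mu$ is at least a constant times $s\vartheta^2$, since the logistic function has derivative bounded below on $[-2V_0,2V_0]$. Finally,

$$
\frac{dP_X}{d\mu}=(1-\delta^2)^{s/2}\cosh\Big(\vartheta\sum_{j\ge1}x^{(j)}\Big)\ge1-o(1).
$$

Since $s\vartheta^2$ has order $(\log n)^{-1/2}$, this proves (9).

For the last assertion we use the empirical risk bound of [17]. It states that the information gain tree of depth $k$ has empirical log loss at most that of any additive log-odds function $g$, plus

$$(\|g\|_{\mathrm{TV}}+\|g\|_\infty+3)^2/(k+3).$$

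Here $\|g\|_{\mathrm{TV}}$ is the sum of the total variations of the components of $g$. Take $g$ to be the true log-odds and $k=\lfloor\frac12\log_2n\rfloor$. The tree has at most $\sqrt n$ leaves. Applying (A.4) with $\mathcal A$ the unions of at most $\sqrt n$ boxes gives expected loss $O(1/\log n)$. ∎

*Proof of Theorem 4.* Use the notation of Case II in the proof of Theorem 1. Let $\Omega$ be the event that $T'$ has no heavy irregular leaf. By (A.9),

$$\Pr(\Omega^c)\le\Pr(C\Delta\ge n^{-\varepsilon})\le Cn^{-\varepsilon/2}.$$

On $\Omega$, the groups used in $T'$ are exactly those with $\hat s_g\ge n^{-\varepsilon}$. There are fewer than $[n/\log n]$ of them, so they all belong to $\hat D$.

If $T'$ does not use some $g\in D$, its estimate is a function of $X_{-g}$ alone. Then $\mathcal L'\ge\mathcal L(T')\ge\omega$. Markov's inequality and $\omega\le1$ give (10).

For the ranking statement, it remains to show that no inactive group is used in $T'$, apart from an event of probability $O(n^{-\gamma})$. Let $T_0$ be the tree grown from the groups in $D$ only. It has fewer than $2n$ nonempty nodes.

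Fix a node $v$ of $T_0$ and an inactive group. Condition on the responses, the active groups, and the unordered values of this inactive group in $v$. Each of its at most $(n+1)^{2d}$ cell traces selects a simple random sample $u$ from $v$. Moment generating functions under sampling without replacement are bounded by those under sampling with replacement [23]. The Chernoff bound therefore gives

$$\Pr(\hat q_u=q)\le e^{-n_u\mathrm{KL}(q\|\hat q_v)}.$$

By a union bound, with probability at least $1-2nG(n+1)^{2d+R}\exp(-n^{\alpha+\varepsilon})$, all these children satisfy

$$
n_u\mathrm{KL}(\hat q_u\|\hat q_v)\le n^{\alpha+\varepsilon}. \tag{A.11}
$$

Suppose that $T'$ uses an inactive group, and let $v$ be the first node on some path where it does. Then $v$ is a heavy regular node of $T_0$. Let $j$ be its number of large children. All but at most one have share at most $1/2$, so $n_vH_v\ge(j-1)n^{\alpha+4\varepsilon}\log2$. With (A.6), this gives $j\le3n_vH_vn^{-\alpha-4\varepsilon}$.

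By (A.11), the large children contribute at most $3n^{-3\varepsilon}H_v$ to $I_v$. Each other child has share at most $n^{-(1-\alpha-5\varepsilon)}$ and divergence at most $\log(1/q_0)$. Hence, by (A.5),

$$
\mathrm{GR}_v\le3n^{-3\varepsilon}+\frac{\log(1/q_0)}{(1-\alpha-5\varepsilon)\log n}<\rho
$$

for large $n$. This contradicts the fact that $v$ is split. ∎
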